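\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Multiscale Stochastic Hodgkin--Huxley Model: a Short Proof of the Central Limit Theorem and its Correction for Point Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genadot and Thieullen \cite{GT} stated a central limit theorem for a cable equation fully coupled to finitely many ion channels with fast and slow transitions. Under their assumptions, we give a short self-contained proof which reduces the problem to a finite dimensional one. When there are several classes of fast states, the slow jumps of the original and averaged systems are synchronized. For mollified channels we obtain the stated limit in $\CC([0,T],H^1_0)$, and in all higher Sobolev norms. For Dirac channels the statement of the arXiv version is false, and we prove a corrected one: convergence holds in $\CC([0,T],H^s)$ for $s<1/2$, and the limit has an additional explicit drift. A two-state example shows that both corrections are necessary.
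\end{abstract}

\section{Introduction}

In \cite{GT0}, Genadot and Thieullen averaged out the fast transitions of the spatial stochastic Hodgkin--Huxley model of \cite{Austin,BR}, a Piecewise Deterministic Markov Process (PDMP) in infinite dimension. The main theorem of their next paper \cite[Theorem 2]{GT} says that the averaging error, divided by $\sqrt\e$, converges in law in $\CC([0,T],H^1_0)$ to the solution of a linear stochastic PDE. It is stated for channels acting as Dirac masses, and asserted as well for channels acting through mollifiers. The present paper gives a simpler proof, common to the two models.

The statement has to be amended first. \emph{For Dirac masses the printed theorem is false}: the fluctuations need not be tight in $\CC([0,T],H^1_0)$, and a drift is missing from the limit. For this model we prove the corrected theorem, in the optimal range of Sobolev spaces. For mollifiers we prove the printed conclusion. In both cases any number of fast classes is allowed. With more than one class the averaged process is random, so that a coupling is needed to define the error; none is given in \cite{GT}, and we construct one. These comments concern the arXiv version of \cite{GT}; we have not checked the journal text. The Langevin approximation and the abstract variant of \cite[Section 2.2]{GT} are separate results, which we do not discuss.

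The argument of \cite{GT}, written out for one fast class, starts from the averaging theorem and the a priori bounds of \cite{GT0}. It then uses two tightness criteria in a Hilbert space, expands an infinite dimensional generator and appeals to uniqueness for a martingale problem. Martingale problems are also the tool of \cite{PTW,SX} in finite dimension, while \cite{RXY} treats slow-fast stochastic PDEs by Poisson and Kolmogorov equations in Hilbert spaces. Our proof of convergence needs none of these steps. The fluctuation is, up to a quadratic error, a bounded linear function of the $N$ integrated channel currents. A Poisson equation for a single channel turns each of these into a martingale plus a drift. One computation of characteristic functions then gives their limit and that of the slow jumps together.

Most ingredients are classical. Writing normal deviations as a linear image of the integrated noise goes back to Khasminskii \cite{Kh}; see \cite{Cerrai} in infinite dimension. For the martingale decomposition see \cite{Bh}. The closest method is that of Kang, Kurtz and Popovic \cite{KKP}, who work in finite dimension around a deterministic limit, and for whom the defect in an approximate Poisson equation already produces a drift. Pathwise convolution of H\"older signals is used in \cite{GLT}, and point processes are compared in total variation through their compensators in \cite{KL}. The ingredient that we have not met elsewhere is the corrector (\ref{chi}) for point channels. The drift that it reveals is akin to the boundary layers created by fast switching boundary conditions \cite{Bressloff}; see \cite{Col,AC} for recent averaging results in that setting.

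Sections \ref{Not} to \ref{Sing} set up the model and Section \ref{Main} states the results. In Section \ref{Proofs} we reduce the problem to finite dimension, prove tightness, identify the limit and compute the diffusion operator. Section \ref{Ex} contains the counterexample.

\subsection{Notations}\label{Not}

Fix $T>0$ and let $I=[0,1]$. For $k\geq1$ put $\lambda_k=(k\pi)^2$ and $\hat v_k=\langle v,\sqrt2\sin(k\pi\cdot)\rangle$, where the bracket extends the scalar product of $L^2(I)$. The space $H^s$ has norm $\|v\|_s^2=\sum_k\lambda_k^s\hat v_k^2$. Thus $H^0=L^2(I)$ and $H:=H^1=H^1_0(I)$. The Laplacian $\D$ carries zero Dirichlet conditions.

For functions on $[0,T]$, $\|x\|_\infty$ is the uniform norm, $[x]_\gamma$ is the $\gamma$-H\"older seminorm and $p*x(t)=\int_0^tp(t-\tau)x(\tau)d\tau$. We write $\CC^\gamma_0$ for the space of $\gamma$-H\"older functions from $[0,T]$ to $\R^N$ which vanish at $0$. A function of $y\in\R$ is \emph{regular} if it has a locally Lipschitz derivative. The constants $c,C>0$ and those in $O(\cdot)$ are deterministic. They depend neither on $\e\in]0,1]$, nor on time, nor on the trajectory of the channels.

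\subsection{The model}\label{Mod}

There are $N$ channels, at distinct points $x_1,\dots,x_N$ of $]0,1[$. Channel $i$ has a state $r_t(i)$ in a finite set $E$. In state $\xi$ and at potential $y$ it delivers the current $g(y,\xi)=c_\xi(v_\xi-y)/N$, where $c_\xi\geq0$ and $v_\xi$ are constants. The potential starts from a given $u_0\in H$ and solves
\begin{equation}\label{pde}
\partial_tu_t=\D u_t+\sum_{i=1}^Ng(y_i(t),r_t(i))\phi_i,\qquad y_i(t)=\langle\phi_i,u_t\rangle .
\end{equation}
The two models are
\[
\text{(M)}\quad\phi_i\in\CC^\infty_c(]0,1[),\qquad\qquad\text{(D)}\quad\phi_i=\delta_{x_i}.
\]
By Duhamel's formula, (\ref{pde}) amounts to the Volterra equation in $\R^N$
\begin{equation}\label{volt}
y=y^\circ+p*g(y,r),\qquad y^\circ_i(t)=\langle\phi_i,e^{t\D}u_0\rangle,\qquad p_{ij}(t)=\sum_ke^{-\lambda_kt}\hat\phi_{ik}\hat\phi_{jk},
\end{equation}
where $g$ acts coordinatewise. The coefficients $\hat\phi_{ik}$ are bounded. Hence, using the Cauchy--Schwarz inequality for $y^\circ$, we have for all $t>0$
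\begin{equation}\label{heat}
|p(t)|\leq Ct^{-1/2},\quad|\dot p(t)|\leq Ct^{-3/2},\quad|y^\circ(t)|\leq C,\quad|\dot y^\circ(t)|\leq Ct^{-3/4}.
\end{equation}
The first two bounds give
\begin{equation}\label{half}
[p*x]_{1/2}\leq C\|x\|_\infty .
\end{equation}
In $L^1(0,T)$ or $L^\infty(0,T)$ with the weight $e^{-\lambda t}$, convolution by $|p|$ has norm at most $C\lambda^{-1/2}$. Taking $\lambda$ large gives a Gronwall inequality: for bounded $x$ and $x_0$,
\begin{equation}\label{gron}
|x|\leq|x_0|+C|p|*|x|\quad\Longrightarrow\quad\|x\|_{L^1}\leq C'\|x_0\|_{L^1}\ \text{ and }\ \|x\|_\infty\leq C'\|x_0\|_\infty .
\end{equation}
Since $g$ grows linearly, (\ref{gron}) yields $\|y\|_\infty\leq C$ for every path $r$. After truncating $g$ beyond this bound, the contraction principle gives a unique continuous solution of (\ref{volt}). The $k$-th coefficient of $u_t-e^{t\D}u_0$ is $O(\lambda_k^{-1})$, so $u\in\CC([0,T],H)$. All potentials below stay in a fixed compact set.

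\subsection{Singular perturbation and the averaged process}\label{Sing}

Let $E=E_1\sqcup\dots\sqcup E_l$. Channel $i$ jumps from $\xi$ to $\zeta$ at rate $\e^{-1}\alpha_{\xi\zeta}(y_i(t))$ if the two states are in the same class, which we write $\zeta\sim\xi$, and at rate $\alpha_{\xi\zeta}(y_i(t))$ otherwise. Channels jump one at a time, and their initial states are fixed. This defines $(u^\e,r^\e)$, the local potentials $y^\e$ and a filtration $(\FF_t)$. We denote by $\bar r^\e_t(i)$ the class of $r^\e_t(i)$.

The generator of one channel is a matrix $\e^{-1}B(y)+\hat B(y)$, where $B(y)$ has one diagonal block per class. We use only the following part of the hypotheses of \cite{GT}.

\medskip
\noindent\textbf{Assumption.} \emph{The rates $\alpha_{\xi\zeta}\geq0$ are regular. For each $m\leq l$, the $m$-th block of $B(y)$ has a unique invariant probability $\mu_m(y)$, which is regular in $y$.}
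\medskip

For a function $\kappa(y,\xi)$, also viewed as a vector $\kappa(y)\in\R^E$, put
\[
\bar\kappa(y,m)=\sum_{\xi\in E_m}\mu_m(y)(\xi)\kappa(y,\xi),\qquad(\Pi(y)\kappa(y))(\xi)=\bar\kappa(y,m)\quad\text{for }\xi\in E_m .
\]
The averaged current is $f=\bar g$. The rate of entrance into $E_m$ is $a_m(y,\xi)=1_{\xi\notin E_m}\sum_{\zeta\in E_m}\alpha_{\xi\zeta}(y)$.

Let $\rho$ be a c\`adl\`ag path in $\{1,\dots,l\}^N$. Section \ref{Mod} applies with $(f,\rho)$ in place of $(g,r)$, and we call $U^\rho$ and $y^\rho$ the solutions of (\ref{pde}) and (\ref{volt}). We abbreviate
\[
\kappa^\rho_i(t)=\bar\kappa(y^\rho_i(t),\rho_t(i)),\qquad\ell^\rho_i(t)=\partial_yf(y^\rho_i(t),\rho_t(i)).
\]
These quantities depend only on $\rho$ up to time $t$. The \emph{averaged process} $(u,\bar r)$ is the PDMP in which $u=U^{\bar r}$, $\bar r_0=\bar r^\e_0$, and $\bar r(i)$ jumps to $m$ at the bounded rate $(a_m)^{\bar r}_i(t)$.

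Finally, $B\Pi=\Pi B=0$, and by the Assumption the spectrum of $D=B-\Pi$ lies in the open left half-plane. By Cauchy's formula on a fixed contour, $e^{\theta D(y)}$ and its $y$-derivative decay exponentially in $\theta$, uniformly for $y$ in a compact set. Put $K_\theta=-Be^{\theta B}$. As $K_\theta=-Be^{\theta D}$ and $e^{\theta B}-\Pi=(\Id-\Pi)e^{\theta D}$, we get on compact sets
\begin{equation}\label{gap}
|e^{\theta B}-\Pi|+|K_\theta|+|\partial_yK_\theta|\leq Ce^{-c\theta},\qquad\int_0^\infty K_\theta\,d\theta=\Id-\Pi .
\end{equation}

\section{Main results}\label{Main}

Let $h=g-\Pi g$ be the centered current. The Poisson equation $B\Phi=-h$, $\Pi\Phi=0$ has the unique solution $\Phi=-D^{-1}h$, which is regular. Define
\[
\Gamma(y,\xi)=\sum_{\zeta\sim\xi}\alpha_{\xi\zeta}(y)\big(\Phi(y,\zeta)-\Phi(y,\xi)\big)^2
\]
and
\begin{equation}\label{beta}
\beta=0\ \text{ in case (M)},\qquad\beta(y,\xi)=g(y,\xi)\int_0^\infty\big(K_\theta(y)\partial_y\Phi(y)\big)(\xi)\frac{d\theta}{\sqrt{4\pi\theta}}\ \text{ in case (D)}.
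\end{equation}
Let $W$ be a standard Brownian motion in $\R^N$, independent of $\bar r$. The limit equation is
\begin{equation}\label{spde}
dz_t=\Big(\D z_t+\sum_i\ell^{\bar r}_i(t)\langle\phi_i,z_t\rangle\phi_i\Big)dt+\sum_i\phi_i\,dX_i(t),\qquad dX_i=\sqrt{\Gamma^{\bar r}_i}\,dW_i+\beta^{\bar r}_i\,dt,
\end{equation}
with $z_0=0$ and $X(0)=0$. In case (D), $z_t$ need not have point values, so we integrate in time before evaluating. A \emph{solution} is a path $z\in\CC([0,T],L^2(I))$ such that $J=\int_0^\cdot z_\tau d\tau\in\CC([0,T],H)$ and, with $\rho=\bar r$,
\begin{equation}\label{weak}
z_t=\D J_t+\sum_iZ_i(t)\phi_i,\qquad Z_i(t)=X_i(t)+\int_0^t\ell^\rho_i\,d\langle\phi_i,J\rangle .
\end{equation}
We shall see that $\ell^\rho$ has bounded variation, so that the last term is a Riemann--Stieltjes integral. In case (M) this is the usual weak formulation.

\begin{theorem}\label{clt}
Suppose that the Assumption holds. Let $s\geq0$ be arbitrary in case (M), and let $0\leq s<1/2$ in case (D).
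\begin{enumerate}
\item[(i)] As $\e\to0$, the law of the path $\bar r^\e$ converges in total variation to that of $\bar r$. Consequently $(u^\e,r^\e)$ and $(u,\bar r)$ can be coupled so that $\PP(\bar r^\e=\bar r\text{ on }[0,T])\to1$.
\item[(ii)] For every such coupling, $z^\e=(u^\e-u)/\sqrt\e$ converges in law in $\CC([0,T],H^s)$ to the unique solution $z$ of (\ref{spde}). So does $(u^\e-U^{\bar r^\e})/\sqrt\e$, which involves no coupling.
\end{enumerate}
\end{theorem}

\noindent In the all-fast case $l=1$, $u$ is deterministic and there is nothing to couple.

To compare with \cite{GT}, let $F_{\bar r_t}(v)=\sum_if(\langle\phi_i,v\rangle,\bar r_t(i))\phi_i$, and let $C_{\bar r_t}(v)$ be the diffusion operator of that paper, whose definition is recalled in Section \ref{Diff}.

\begin{proposition}\label{mp}
We have $C_{\bar r_t}(u_t)=\frac12\sum_i\Gamma^{\bar r}_i(t)\,\phi_i\otimes\phi_i$. In case (M), conditionally on $\bar r$, the law of $z$ is the unique solution on $\CC([0,T],H)$, started at $0$, of the martingale problem for
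\[
\mathcal G_t\psi(z)=\frac{d\psi}{dz}(z)\Big[\D z+\frac{dF_{\bar r_t}}{du}(u_t)[z]\Big]+{\rm Tr}\,\frac{d^2\psi}{dz^2}(z)C_{\bar r_t}(u_t).
\]
\end{proposition}

\noindent Case (M) with $s=1$ is therefore the conclusion of \cite[Theorem 2]{GT}. Note that the noise associated with this generator has covariance $2C_{\bar r_t}(u_t)$. In case (D), neither the restriction on $s$ nor the drift can be removed.

\begin{proposition}\label{false}
There is a model of type (D) with $N=l=1$, satisfying all the hypotheses of \cite{GT}, for which $z$ is not centered and no sequence $z^{\e_n}$ with $\e_n\to0$ converges in law in $\CC([0,T],H^{1/2})$. In particular no such sequence converges in law in $\CC([0,T],H)$.
\end{proposition}

\section{Proofs}\label{Proofs}

Fix $\gamma\in]1/4,1/2[$, with $s<2\gamma-1/2$ in case (D). In both cases
\begin{equation}\label{sum}
\sum_k\lambda_k^{s-2\gamma}\hat\phi_{ik}^2<\infty .
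\end{equation}
Everything will be deduced from the behavior of the $\R^N$-valued process
\[
X^\e_i(t)=\frac1{\sqrt\e}\int_0^th(y^\e_i(\tau),r^\e_\tau(i))\,d\tau .
\]

\subsection{Reduction to finite dimension}\label{Red}

This section is deterministic. For $Z\in\CC^\gamma_0$ and $\lambda>0$, integration by parts gives
\begin{equation}\label{conv}
\Big|\int_0^te^{-\lambda(t-\tau)}dZ(\tau)\Big|=\Big|\int_0^\infty\lambda e^{-\lambda\tau}\big(Z(t)-Z((t-\tau)^+)\big)d\tau\Big|\leq\lambda^{-\gamma}[Z]_\gamma .
\end{equation}

\begin{proposition}\label{lin}
Let $\rho$ have at most $n$ jumps. Then $\ell^\rho$ has bounded variation, and for each $X\in\CC^\gamma_0$ equation (\ref{weak}) has a unique solution $z=L_\rho X$. The map $L_\rho:\CC^\gamma_0\to\CC([0,T],H^s)$ is linear, with norm at most a constant $C_n$.
\end{proposition}

\begin{proof}
Extend $y^\rho$, $y^\circ$ and $f(y^\rho,\rho)$ by $0$ to negative times, and put $\nabla x=x-x(\cdot-\eta)$ for $\eta>0$. We have $|\nabla f(y^\rho,\rho)|\leq C|\nabla y^\rho|+C1_A$, where $A$ has measure at most $(n+1)\eta$. Also $\|\nabla y^\circ\|_{L^1}\leq C\eta$ by (\ref{heat}). Applying $\nabla$ to the Volterra equation and using (\ref{gron}), we get $\|\nabla y^\rho\|_{L^1}\leq C_n\eta$. So $y^\rho$, and hence $\ell^\rho$, has variation at most $C_n$.

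For continuous $Z$, the first equation of (\ref{weak}) is a scalar linear differential equation for each Fourier coefficient of $J$. Its solution is
\begin{equation}\label{modes}
\hat J_k(t)=\sum_i\hat\phi_{ik}\int_0^te^{-\lambda_k(t-\tau)}Z_i(\tau)d\tau,\qquad\hat z_k(t)=\sum_i\hat\phi_{ik}\int_0^te^{-\lambda_k(t-\tau)}dZ_i(\tau).
\end{equation}
In particular $J\in\CC([0,T],H)$ and $\langle\phi_i,J\rangle=(p*Z)_i$. The second equation becomes $Z=X+\mathcal KZ$, with $\mathcal KZ=\int_0^\cdot\ell^\rho\,d(p*Z)$. Integrating by parts, the increment of $\mathcal KZ$ over an interval is at most $C_n$ times the oscillation of $p*Z$ on that interval. Thus $\mathcal K$ is a contraction for the norm $\sup_te^{-\lambda t}|Z(t)|$ when $\lambda=\lambda(n)$ is large. There is then a unique continuous solution $Z$, and $\|Z\|_\infty\leq C_n\|X\|_\infty$. By (\ref{half}),
\begin{equation}\label{ZX}
[Z-X]_{1/2}\leq C_n\|X\|_\infty,
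\end{equation}
so $[Z]_\gamma\leq C_n[X]_\gamma$. Now (\ref{sum}), (\ref{conv}) and (\ref{modes}) give $\sum_k\lambda_k^s\|\hat z_k\|_\infty^2\leq C_n[X]_\gamma^2$. This proves both the continuity of $z$ and the bound.
\end{proof}

\noindent Being built by Picard iterations, $L_\rho X$ is measurable in $(\rho,X)$.

\begin{proposition}\label{quad}
With $\rho=\bar r^\e$ we have $(u^\e-U^\rho)/\sqrt\e=L_\rho(X^\e+Q^\e)$, where
\[
\|y^\e-y^\rho\|_\infty\leq C\e^\gamma(1+[X^\e]_\gamma),\qquad[Q^\e]_\gamma\leq C\e^{2\gamma-1/2}(1+[X^\e]_\gamma)^2 .
\]
\end{proposition}

\begin{proof}
Subtracting the two Volterra equations gives
\[
y^\e-y^\rho=\sqrt\e\,p*\dot X^\e+p*\big(f(y^\e,\rho)-f(y^\rho,\rho)\big).
\]
Expand $p$ as in (\ref{volt}). Use (\ref{conv}) for $k\leq\e^{-1/2}$, and $|\sqrt\e\dot X^\e|\leq C$ for the other modes:
\[
|\sqrt\e\,p*\dot X^\e|\leq C\sqrt\e\,[X^\e]_\gamma\sum_{k\leq\e^{-1/2}}k^{-2\gamma}+C\sum_{k>\e^{-1/2}}k^{-2}\leq C\e^\gamma(1+[X^\e]_\gamma).
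\]
The first bound follows from (\ref{gron}). Subtracting the two PDEs shows that $(u^\e-U^\rho)/\sqrt\e$ solves (\ref{weak}) with input $X^\e+Q^\e$, where $Q^\e(0)=0$ and
\[
\sqrt\e\,\dot Q^\e=f(y^\e,\rho)-f(y^\rho,\rho)-\ell^\rho(y^\e-y^\rho)=O(\|y^\e-y^\rho\|_\infty^2).
\]
This gives the second bound.
\end{proof}

\subsection{Tightness}\label{Tight}

Fix a channel $i$ and write $y_t=y^\e_i(t)$, $\xi_t=r^\e_t(i)$. We use Dynkin's formula in the following form. If $\chi$ is a bounded, adapted, absolutely continuous process in $\R^E$, then
\begin{equation}\label{dynkin}
\chi_t(\xi_t)-\chi_0(\xi_0)-\int_0^t\big(\dot\chi_\tau+\e^{-1}B(y_\tau)\chi_\tau+\hat B(y_\tau)\chi_\tau\big)(\xi_\tau)\,d\tau
\end{equation}
is the compensated sum of the jumps of $\chi_t(\xi_t)$, hence a martingale. The next proposition is the only step which treats the two models differently.

\begin{proposition}\label{corr}
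There is such a process with $|\chi|\leq C$ and, for almost every $t$,
\begin{align}
\big(\e\dot\chi_t+B(y_t)\chi_t\big)(\xi_t)&=-h(y_t,\xi_t)+\sqrt\e\,\beta(y_t,\xi_t)+O(\e^{3/4}t^{-1/2}),\label{c1}\\
\chi_t(\zeta)-\chi_t(\xi)&=\Phi(y_t,\zeta)-\Phi(y_t,\xi)+O(\e^{1/2}t^{-1/4})\qquad\text{for }\zeta\sim\xi.\label{c2}
\end{align}
\end{proposition}

\begin{proof}
In case (M), $p$, $\dot p$ and $\dot y^\circ$ are bounded. So $|\dot y_t|\leq C$, and $\chi_t=\Phi(y_t)$ works.

In case (D) we evaluate $\Phi$ along the heat flow. Put $g_j(t)=g(y^\e_j(t),r^\e_t(j))$ and, for $\sigma\geq0$,
\[
w_t(\sigma)=(e^{\sigma\D}u^\e_t)(x_i)=y^\circ_i(t+\sigma)+\sum_j\int_0^tp_{ij}(t+\sigma-\tau)g_j(\tau)d\tau .
\]
Then $w_t(0)=y_t$. By (\ref{heat}), $|w|\leq C$ and for $\sigma>0$
\begin{equation}\label{w}
\partial_tw_t(\sigma)=\partial_\sigma w_t(\sigma)+\sum_jp_{ij}(\sigma)g_j(t),\qquad|\partial_\sigma w_t(\sigma)|\leq Ct^{-1/4}\sigma^{-1/2}.
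\end{equation}
Hence $|w_t(\sigma)-y_t|\leq Ct^{-1/4}\sqrt\sigma$, and the smoothed potential $b_t=w_t(\sqrt\e)$ satisfies
\[
|b_t-y_t|\leq C\e^{1/4}t^{-1/4},\qquad|\dot b_t|\leq C\e^{-1/4}t^{-1/4}.
\]
Define
\begin{equation}\label{chi}
\chi_t=\int_0^\infty K_\theta(b_t)\,\Phi(w_t(\e\theta))\,d\theta .
\end{equation}
By (\ref{gap}), $\chi$ is bounded and
\begin{equation}\label{close}
\Phi(y_t)-\chi_t=\Pi(b_t)\Phi(y_t)+O(\e^{1/2}t^{-1/4}).
\end{equation}
The vector $\Pi(b_t)\Phi(y_t)$ is constant on each class, which proves (\ref{c2}).

The bounds (\ref{heat}), (\ref{gap}) and (\ref{w}) allow us to differentiate under the integral:
\begin{align*}
\e\dot\chi_t={}&\e\dot b_t\int_0^\infty\partial_yK_\theta(b_t)\Phi(w_t(\e\theta))d\theta+\int_0^\infty K_\theta(b_t)\,\partial_\theta\big[\Phi(w_t(\e\theta))\big]d\theta\\
&+\sum_jg_j(t)\int_0^\infty\e p_{ij}(\e\theta)K_\theta(b_t)\partial_y\Phi(w_t(\e\theta))d\theta .
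\end{align*}
The first term is $O(\e^{3/4}t^{-1/4})$.

Since $K_0=-B$ and $\partial_\theta K_\theta=BK_\theta$, integration by parts turns the second term into $B(b_t)(\Phi(y_t)-\chi_t)$. The matrix $B(b_t)-B(y_t)$ is $O(\e^{1/4}t^{-1/4})$ and annihilates the vectors which are constant on classes. By (\ref{close}), the second term is therefore $-h(y_t)-B(y_t)\chi_t+O(\e^{3/4}t^{-1/2})$.

For the third term, the $x_j$ being distinct interior points, the method of images gives $p_{ij}(\sigma)=1_{i=j}(4\pi\sigma)^{-1/2}+O(1)$ on $]0,\infty[$. Dropping the $O(1)$ and replacing $b_t$ and $w_t(\e\theta)$ by $y_t$ costs $O(\e^{3/4}t^{-1/4})$. What remains, evaluated at $\xi_t$, is $\sqrt\e\,\beta(y_t,\xi_t)$. Adding the three terms gives (\ref{c1}).
\end{proof}

Let $M^\e_i$ be $\sqrt\e$ times the martingale (\ref{dynkin}) for this $\chi$. Its jumps are $O(\sqrt\e)$ and occur at rate $O(1/\e)$. By (\ref{c1}),
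\begin{equation}\label{dec}
X^\e_i=\tilde X^\e_i+R^\e_i,\qquad\tilde X^\e_i=M^\e_i+\int_0^\cdot\beta(y_\tau,\xi_\tau)d\tau,
\end{equation}
where $R^\e(0)=0$ and $|R^\e(t)-R^\e(\tau)|\leq C(\sqrt\e+\e^{1/4}|t-\tau|^{1/2})$.

\begin{proposition}\label{hold}
For every $\gamma'\in]0,1/2[$ we have $\sup_\e\EE[X^\e]_{\gamma'}<\infty$.
\end{proposition}

\begin{proof}
By Kolmogorov's criterion \cite[Theorem I.2.1]{RY}, it suffices to show that $\EE|X^\e(t)-X^\e(\tau)|^{2d}\leq C_d|t-\tau|^d$ for every integer $d\geq1$. If $|t-\tau|\leq\e$, this follows from $|\dot X^\e|\leq C/\sqrt\e$. If $|t-\tau|>\e$, use (\ref{dec}). The increments of the drift and of $R^\e$ are $O(|t-\tau|^{1/2})$. The quadratic variation of $M^\e_i$ between $\tau$ and $t$ is stochastically dominated by $C\e P$, where $P$ is a Poisson variable of mean $C|t-\tau|/\e$. As $\EE(\e P)^d\leq C_d|t-\tau|^d$, the Burkholder--Davis--Gundy inequality concludes.
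\end{proof}

\subsection{Identification of the limit}\label{Ident}

Fix a deterministic step function $q:[0,T]\to\R^N$, on which constants may now depend. Write $\rho=\bar r^\e$, let $\rho_{|t}$ be this path stopped at time $t$, and put
\[
\Lambda_t=\exp\Big(\ii\int_0^tq\cdot d\tilde X^\e\Big).
\]
The letter $V$ denotes a bounded measurable complex function of a path in $\{1,\dots,l\}^N$. We first show that a function of a channel may be replaced by its average.

\begin{proposition}\label{mix}
For each channel $i$, each $t\in]0,T]$ and each continuous $\kappa$,
\[
\lim_{\e\to0}\ \sup_{|V|\leq1}\Big|\EE\Big[\Lambda_tV(\rho_{|t})\big(\kappa(y_t,\xi_t)-\kappa^\rho_i(t)\big)\Big]\Big|=0 .
\]
\end{proposition}

\begin{proof}
Let $\eta=\e^{3/4}\leq t/2$ and $b=y_{t-\eta}$. By (\ref{heat}) and (\ref{half}), $|y_\tau-b|\leq C_t\sqrt\eta$ on $[t-\eta,t]$. On this interval put
\[
\chi'_\tau=\big(e^{(t-\tau)B(b)/\e}-\Pi(b)\big)\kappa(b).
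\]
Propositions \ref{quad} and \ref{hold} give $\EE\|y^\e-y^\rho\|_\infty\to0$. So we may replace $\kappa(y_t,\xi_t)-\kappa^\rho_i(t)$ by $\kappa(b,\xi_t)-\bar\kappa(b,\rho_t(i))=\chi'_t(\xi_t)$.

We may also replace $\Lambda_tV(\rho_{|t})$ by its value at time $t-\eta$. Indeed $\PP(\rho_{|t}\neq\rho_{|t-\eta})\leq C\eta$, and $\EE|\Lambda_t-\Lambda_{t-\eta}|\leq C\sqrt\eta$ because $d\langle M^\e_j\rangle\leq C\,dt$ for all $j$.

Finally, (\ref{dynkin}) applied to $\chi'$ on $[t-\eta,t]$ and (\ref{gap}) give
\[
\big|\EE[\chi'_t(\xi_t)\mid\FF_{t-\eta}]\big|\leq Ce^{-c\eta/\e}+C_t\,\eta^{3/2}/\e+C\eta\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{char}
With $X$ as in (\ref{spde}),
\[
\lim_{\e\to0}\ \sup_{|V|\leq1}\Big|\EE\Big[e^{\ii\int_0^Tq\cdot dX^\e}V(\bar r^\e)\Big]-\EE\Big[e^{\ii\int_0^Tq\cdot dX}V(\bar r)\Big]\Big|=0 .
\]
\end{proposition}

\begin{proof}
Since $\|R^\e\|_\infty\leq C\e^{1/4}$, it suffices to compare
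\[
\nu^\e_t(V)=\EE[\Lambda_tV(\rho_{|t})]\qquad\text{and}\qquad\nu_t(V)=\EE\big[e^{\ii\int_0^tq\cdot dX}V(\bar r_{|t})\big].
\]
Let $S_{t,i,m}$ be the map which sets the $i$-th coordinate of a path equal to $m$ on $[t,T]$. The stopped path $\rho_{|t}$ changes only when some channel $i$ enters a new class $m$, and it then changes by $S_{t,i,m}$. A jump of channel $i$ from $\xi$ to $\zeta$ moves $M^\e_i$ by $d_\zeta=\sqrt\e(\chi_t(\zeta)-\chi_t(\xi))$. So the contribution of this channel to the drift of $\Lambda_tV(\rho_{|t})$ is $\Lambda_t$ times
\[
\ii q_i\beta V+\frac1\e\sum_{\zeta\sim\xi}\alpha_{\xi\zeta}\big(e^{\ii q_id_\zeta}-1-\ii q_id_\zeta\big)V+\sum_ma_m\,(V\circ S_{t,i,m}-V)+O(\sqrt\e).
\]
Here $|V|\leq1$, the coefficients are evaluated at $(y_t,\xi_t)$, and the $O(\sqrt\e)$ accounts for the effect of the slow jumps on $M^\e_i$. By Taylor's formula and (\ref{c2}), the second term is $-\frac12q_i^2\Gamma V+O(\e^{1/2}t^{-1/4})$.

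Apply Proposition \ref{mix} to $\beta$, $\Gamma$ and the $a_m$, and use dominated convergence in time. We obtain, uniformly in $t\leq T$ and $|V|\leq1$,
\begin{equation}\label{fwd}
\nu^\e_t(V)=\nu_0(V)+\int_0^t\nu^\e_\tau(\mathcal A_\tau V)\,d\tau+o(1),
\end{equation}
where, for a path $\omega$,
\[
\mathcal A_tV(\omega)=\sum_i\Big(\ii q_i\beta^\omega_i-\tfrac12q_i^2\Gamma^\omega_i\Big)(t)\,V(\omega)+\sum_{i,m}(a_m)^\omega_i(t)\big(V(S_{t,i,m}\omega)-V(\omega)\big).
\]
By It\^o's formula, $\nu$ satisfies (\ref{fwd}) with no error term. Moreover $\sup|\mathcal A_tV|\leq C\sup|V|$. Thus $\delta(t)=\sup_{\tau\leq t}\sup_{|V|\leq1}|\nu^\e_\tau(V)-\nu_\tau(V)|$ satisfies $\delta(t)\leq o(1)+C\int_0^t\delta$. Gronwall's lemma gives $\delta(T)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Proposition \ref{char} with $q=0$ is the convergence in total variation. A maximal coupling of $\bar r^\e$ and $\bar r$ then gives (i).

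For (ii), note that $u=U^{\bar r^\e}$ on the event $\{\bar r^\e=\bar r\}$. The number of jumps of $\bar r^\e$ has bounded expectation, so the norm of $L_{\bar r^\e}$ is bounded in probability. By Propositions \ref{quad} and \ref{hold}, $[Q^\e]_\gamma\to0$ in probability. It remains to prove that $L_{\bar r^\e}X^\e$ converges in law to $L_{\bar r}X=z$.

Let $P_d$ be piecewise linear interpolation with mesh $T/d$. Write $P_dx=\sum_{n=1}^{Nd}\pi_n(x)\omega_n$, where $\pi(x)$ lists the increments of $x$ on the grid and the $\omega_n\in\CC^\gamma_0$ are fixed. Put $A(\rho)=(L_\rho\omega_n)_n$, a point of the Polish space $\CC([0,T],H^s)^{Nd}$. Proposition \ref{char}, with $q=0$ and then with $V=1$, shows that each component of $(A(\bar r^\e),\pi(X^\e))$ converges in law. The pair is therefore tight along any sequence $\e\to0$. Taking for $V$ a bounded continuous function of $A$ identifies its limit as $(A(\bar r),\pi(X))$. Hence $L_{\bar r^\e}P_dX^\e$ converges in law to $L_{\bar r}P_dX$ for each $d$.

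For $\gamma<\gamma'<1/2$ we have $[x-P_dx]_\gamma\leq Cd^{\gamma-\gamma'}[x]_{\gamma'}$. By Propositions \ref{lin} and \ref{hold}, $L_{\bar r^\e}(X^\e-P_dX^\e)$ tends to $0$ in probability as $d\to\infty$, uniformly in $\e$. Likewise $L_{\bar r}(X-P_dX)\to0$ almost surely. Testing against bounded Lipschitz functions, and letting $\e\to0$ and then $d\to\infty$, completes the proof.
\end{proof}

\subsection{The diffusion operator}\label{Diff}

\begin{proof}[Proof of Proposition \ref{mp}]
Put $y_i=\langle\phi_i,u_t\rangle$. In \cite{GT}, $C_{\bar r_t}(u_t)$ is the mean of $\mathbf h(r)\otimes\mathbf\Phi(r)$ when $r$ has law $\bigotimes_i\mu_{\bar r_t(i)}(y_i)$. Here $\mathbf h(r)=\sum_ih(y_i,r(i))\phi_i$ is the centered reaction term, and $\mathbf\Phi$ is the centered solution of $\mathcal B\mathbf\Phi=-\mathbf h$, where $\mathcal B$ is the sum of the fast generators of the channels. Thus $\mathbf\Phi(r)=\sum_i\Phi(y_i,r(i))\phi_i$. The cross terms vanish by independence, leaving $\sum_i\overline{h\Phi}(y_i,\bar r_t(i))\,\phi_i\otimes\phi_i$. Since $\Gamma=B(\Phi^2)-2\Phi B\Phi$ and $\Pi B=0$, we have $\bar\Gamma=2\overline{h\Phi}$. This proves the formula.

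In case (M), condition on $\bar r$. The paths of $z$ are continuous in $H^3$, so (\ref{spde}) holds in $H$. By It\^o's formula, $\psi(z_t)-\int_0^t\mathcal G_\tau\psi(z_\tau)d\tau$ is a martingale for every $\psi$ with bounded, uniformly continuous first and second derivatives on $H$.

For uniqueness, smooth test functions of finitely many Fourier coefficients are enough. For any solution $z'$, they show that the coefficients of
\[
z'_t-\int_0^t\Big(\D z'_\tau+\frac{dF_{\bar r_\tau}}{du}(u_\tau)[z'_\tau]\Big)d\tau
\]
are continuous local martingales, with the deterministic brackets $\sum_i\hat\phi_{ik}\hat\phi_{ik'}\int_0^t\Gamma^{\bar r}_i$. By L\'evy's characterization this process has the law of $\sum_i\phi_iX_i$. It determines $z'$ by the uniqueness in Proposition \ref{lin}, so $z'$ has the law of $z$.
\end{proof}

\section{Example}\label{Ex}

Take a single Dirac channel and a single class $E=\{0,1\}$, with
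\[
\alpha_{01}=\alpha_{10}=1,\qquad c_0=v_0=0,\qquad c_1=v_1=1,\qquad u_0=0 .
\]
The hypotheses of \cite{GT} hold. We have $g=\xi(1-y)$, $h=(\xi-\frac12)(1-y)$ and $Bh=-2h$. Therefore $\Phi=h/2$, $K_\theta\partial_y\Phi=-e^{-2\theta}(\xi-\frac12)$, and
\[
\bar\Gamma(y)=\frac{(1-y)^2}4,\qquad\bar\beta(y)=-\frac{1-y}{8\sqrt2}.
\]
The averaged potential starts from $0$, so neither coefficient vanishes near $t=0$.

\begin{proof}[Proof of Proposition \ref{false}]
The map $L=L_{\bar r}$ is deterministic. It is injective, since $z=0$ in (\ref{weak}) forces $J=0$, $Z=0$ and $X=0$. Hence $\EE z=L\big(\int_0^\cdot\beta^{\bar r}_1\big)\neq0$.

Suppose that some sequence $z^{\e_n}$ converges in law in $\CC([0,T],H^{1/2})$. By Theorem \ref{clt} its limit is $z$, so $S=\sup_t\|z_t\|_{1/2}$ is almost surely finite. Choose $\psi\in\CC^\infty_c(\R)$ with $\psi(0)=1$ and $\int\psi=0$, and put $\psi_\eta=\psi((\cdot-x_1)/\eta)$ for small $\eta>0$. Then $\|\psi_\eta\|_0\leq C\eta^{1/2}$, and $\|\psi_\eta\|_{-1}\leq C\eta^{3/2}$ because $\psi$ has a compactly supported primitive. By the Cauchy--Schwarz inequality, $\|\psi_\eta\|_{-1/2}\leq C\eta$. The same argument applied to $\psi''$ gives $\|\D\psi_\eta\|_{-1/2}\leq C/\eta$. Testing (\ref{weak}) against $\psi_\eta$, we find
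\[
|Z(t)|=\Big|\langle z_t,\psi_\eta\rangle-\int_0^t\langle z_\tau,\D\psi_\eta\rangle d\tau\Big|\leq CS\Big(\eta+\frac t\eta\Big).
\]
Take $\eta=\sqrt t$ and use (\ref{ZX}). It follows that $X(t)/\sqrt t$ is almost surely bounded as $t\to0$. But up to a Lipschitz drift, $X$ is a Brownian motion run with a deterministic clock equivalent to $t/4$. This contradicts the law of the iterated logarithm.
\end{proof}

The drift has a simple interpretation. During an opening, which lasts a time of order $\e$, a point channel raises its own potential by an amount of order $\sqrt\e$. This lowers its current while it is open, at exactly the scale of the fluctuations. A mollified channel raises its potential only by $O(\e)$ in that time, and the effect disappears in the limit.

\end{document}
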